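# Formulation-Independent Limits of Branch-and-Cut for the Soft-Clustered Vehicle-Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the soft-clustered vehicle-routing problem, no cluster of customers may be divided among vehicles. Exact methods use either a set-partitioning model or branch-and-cut on a model with few variables. We ask whether a better model of the second kind can match the set-partitioning bound. Fix a fleet size $m\ge2$ and $\varepsilon>0$, and consider any formulation with quasi-polynomially many constraints that do not depend on the routing costs. We give unit-demand instances, with at most $n$ customers on possibly shared points of a square grid, on which branch-and-cut needs $2^{n/\mathrm{polylog}\,n}$ nodes to prove a bound above $(1+\varepsilon)/m$ times the optimum. On the same instances, the set-partitioning relaxation attains $1-\varepsilon$ times the optimum. The result holds for cuts of polylogarithmic rank in two settings. In the first, branching and cutting use any fixed family of quasi-polynomially many disjunctions. In the second, branching is on single routing or clustering variables, and cuts come from arbitrary splits on these variables. No complexity assumption is needed. For metric costs, the factor $m$ is best possible up to a factor $3/2$.

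*Key words:* vehicle routing, clustered customers, branch-and-cut, extended formulations, split cuts

## 1. Introduction

The *soft-clustered vehicle-routing problem* (SoftCluVRP, Defryn and Sörensen 2017) has a depot $0$, a set $C$ of customers, and symmetric routing costs $c_{ij}$. The customers are partitioned into clusters $V_h$, $h\in H$, each with a demand. We seek $m$ routes through the depot, of minimum total cost, that together visit every customer once. Each cluster must lie on a single route, though not necessarily consecutively, and no route may carry more than the capacity $Q$. Throughout, all cluster demands are one, and OPT denotes the optimal cost.

Hintsch and Irnich (2020) solve a set-partitioning model by branch-and-price. Heßler and Irnich (2020) propose a two-index model, three exponential families of inequalities, and a branch-and-cut algorithm. Their approach is simpler and is faster on geographically clustered instances, but it solves fewer instances overall. On their grid benchmarks, simple bounding procedures even give better bounds than the search tree. This raises the question whether other variables, more cuts, or better branching could remove the difference. We show that in the worst case they cannot, within two broad classes of algorithms.

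Three lines of earlier work are relevant.

*Linear programs without branching.* Fiorini et al. (2015) rule out small exact linear formulations of the traveling salesman problem (TSP). A recent preprint (arXiv:2612.35578) rules out subexponential formulations that approximate the metric TSP within $1.0088$. Chan et al. (2016) and Kothari et al. (2017) obtain tight gaps for constraint satisfaction problems. Their hard instances leave most variables unused. This does not suit a capacity constraint, because all relevant clusters would fit into one vehicle. Brown-Cohen and Raghavendra (2020) avoid unused variables for random instances of predicates that support $t$-wise uniform distributions. Their method is the closest to ours.

*Numbers of integer variables.* Hildebrand et al. (2017) and Cevallos et al. (2018) show that small mixed-integer formulations of the TSP need many integer variables. This does not bound the size of a search tree chosen for given costs.

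*Search trees.* Dash (2005) and Dey et al. (2023) prove exponential bounds for solving particular formulations exactly.

We know of no published result that bounds the quality of branch-and-cut bounds for a routing problem over all small formulations. Our contributions are as follows:

1. For a fixed fleet size $m$, we prove that a gap of almost $m$ survives in every small cost-independent formulation, after cuts of bounded rank and a nearly exponential search tree (Theorem 1). The set-partitioning bound is almost exact on the same instances.
2. The theorem allows arbitrary new integer variables of bounded range, with branching and lift-and-project cuts on them. Alternatively, it allows all split cuts on the routing and clustering variables, with arbitrary coefficients.
3. For fixed $m$, all inequalities of Heßler and Irnich (2020) fit into one formulation of quasi-polynomial size, so the theorem applies to their model. For metric costs, the root bound of their model is within a factor $3m/2$ of OPT. Its worst case is therefore optimal, up to $3/2$, in both classes.

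Section 2 defines formulations, and Section 3 defines the algorithms and states the main result. Section 4 constructs the instances. Section 5 constructs fractional solutions that survive branching and cutting. Section 6 concludes. Longer proofs are in the Appendix. Logarithms have base 2, and $O(\cdot)$ hides constants that depend only on $m$ and $\varepsilon$.

## 2. Formulations

A *layout* is an instance without its costs. For a feasible solution, let $x_{ij}$ count the traversals of edge $\{i,j\}$. Let $y_{hh'}\in\{0,1\}$ indicate whether clusters $h$ and $h'$ share a route.

A *formulation* of a layout is a polyhedron $P$ together with a *solution point* $z=(x,y,w)\in P$ for every feasible solution. The auxiliary vector $w$ is arbitrary, and the objective is $c^\top x$. The *size* is the number of inequalities of $P$. Variables and equations are not counted, so $y$ can be appended to a model that lacks it. A formulation may depend on the layout in any way, but not on the costs. Without this restriction, the single inequality $c^\top x\ge\mathrm{OPT}$ would be allowed.

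*Two-Index Formulation.* The model of Heßler and Irnich (2020) has polynomially many degree, coupling, load, and transitivity constraints. For unit demands, their capacity cuts, tree-capacity constraints, and single-route inequalities are

$$x(\delta(S))\ge 2\lceil |H(S)|/Q\rceil, \tag{1}$$

$$\sum_{\{h,h'\}\in T} y_{hh'}\le |H(T)|-\lceil |H(T)|/Q\rceil, \tag{2}$$

$$\sum_{h\in H(T)}\sum_{i\in V_h}x_{0i}+2\sum_{\{h,h'\}\in T} y_{hh'}\le 2|H(T)|. \tag{3}$$

Here $\emptyset\ne S\subseteq C$, the set $\delta(S)$ contains the edges leaving $S$, and $H(S)$ contains the clusters that meet $S$. Moreover, $T$ is any tree on a set $H(T)$ of clusters.

**Proposition 1.** *For fixed $m$ and every unit-demand layout with at most $n$ customers, some formulation of size $2^{O(\log^2 n)}$ implies all constraints of the two-index model, including (1)–(3).*

**Proposition 2.** *For a feasible instance with metric costs, every $x\ge0$ satisfying (1) has $c^\top x\ge \frac{2}{3m}\mathrm{OPT}$.*

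*Proof.* Every cut has $x$-value at least 2. For metric costs, this implies that some tour through all vertices costs at most $\frac32c^\top x$ (Wolsey 1980; Goemans and Bertsimas 1993). Take any feasible assignment of clusters to vehicles, and shortcut this tour once for each vehicle. □

*Set-Partitioning Bound.* Let SP be the minimum cost of a non-negative combination of feasible routes that has total weight $m$ and covers each cluster with weight exactly one.

## 3. Branch-and-Cut Algorithms

A *disjunction* is a pair of linear inequalities, called its *sides*, such that every solution point satisfies at least one of them. A *split* is a disjunction
$$\alpha^\top(x,y)\le\beta\quad\text{or}\quad\alpha^\top(x,y)\ge\beta+1$$
with integer $\alpha$ and $\beta$. For a non-empty family $\mathcal D$ of disjunctions and a closed convex set $R$, let
$$\mathcal D(R)=\bigcap_{\{\sigma,\sigma'\}\in\mathcal D}\overline{\mathrm{conv}}\big((R\cap\sigma)\cup(R\cap\sigma')\big).$$
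An inequality is a cut of *rank* at most $K$ for $R$ if it is valid for the $K$-fold iterate $\mathcal D^K(R)$.

A *search tree* is a binary tree that branches on a disjunction at every inner node. It may depend on the costs in any way. For a leaf, let $R$ be the intersection of $P$ with the sides chosen on the path to it. The relaxation of the leaf is $\mathcal D^K(R)$. Thus all global and local cuts of rank at most $K$ are added at no charge. The *bound* of the tree is the infimum of $c^\top x$ over all leaf relaxations.

We consider two types of trees with parameter $K$:

- **Type A.** An arbitrary family $\mathcal D$ of at most $2^K$ disjunctions is fixed together with the formulation. It is used for both branching and cutting.
- **Type B.** Branching is on single $x$- or $y$-variables. Cutting uses the family $\mathcal D$ of all splits.

Type A includes branching and lift-and-project cuts on auxiliary binary variables of any meaning. Type B includes Chvátal–Gomory, Gomory mixed-integer, and mixed-integer rounding cuts, with $w$ treated as continuous. Neither type includes cost-dependent preprocessing or cuts derived from an objective cutoff.

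A *placement* puts the depot and the customers on points of $\mathbb Z^2$ and uses Euclidean costs. Several of them may share a point.

**Theorem 1.** *For every $m\ge2$ and $\varepsilon\in(0,1)$ there is a constant $\gamma$ with the following property. Let $K\ge2$ and $n$ be integers with $K^\gamma\le n\le2^K$. Then there are a unit-demand layout with $m$ vehicles and at most $n$ customers, a number $g$, and a finite family of placements, each occupying $g$ grid points, such that:*

*(i) Every placement has $(1-\varepsilon)mg\le \mathrm{SP}\le\mathrm{OPT}\le(1+\varepsilon)mg$.*

*(ii) Fix any formulation of size at most $2^K$ and any family of disjunctions for Type A. For at least half of the placements, every tree of Type A or B with parameter $K$ and at most $2^{n/K^\gamma}$ leaves has a bound of at most $(1+\varepsilon)g$.*

The number $g$ is itself a trivial lower bound, since every occupied point must be entered once. Hence the trees gain almost nothing over counting grid points.

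**Corollary 1.** *Fix $m\ge2$ and $\varepsilon\in(0,1)$. There is a $\delta>0$ such that the following holds for all large $n$. For each choice of $K$ below, there is a layout with at most $n$ customers for which every formulation of size at most $2^K$ has a placement with $\mathrm{SP}\ge(1-\varepsilon)\mathrm{OPT}$, on which a tree of Type A or B with a bound above $(1+\varepsilon)\mathrm{OPT}/m$ needs*

- *$2^{n/\mathrm{polylog}\,n}$ leaves, if $K=\lceil\log^c n\rceil$ for a constant $c\ge3$;*
- *$2^{\sqrt n}$ leaves, if $K=\lfloor n^\delta\rfloor$.*

*Both cases cover all polynomial-size formulations, and also the two-index model with all of (1)–(3).*

*Proof.* Apply Theorem 1 with $\varepsilon/3$, put $\delta=1/(2\gamma)$, and use Proposition 1. □

## 4. Square Grid Instances

Put $\eta=\varepsilon/7$ and $[Q]=\{1,\dots,Q\}$. The constant $\gamma$ is chosen after all other constants. The hypothesis of Theorem 1 implies $K\ge\gamma$, so we may assume that $K$ is large.

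### 4.1. The Underlying Pattern

We need a set system that has no good balanced partition, although every small part of it suggests one. The construction adapts the locally defined Gaussian distributions of Charikar et al. (2009).

**Proposition 3.** *There are constants $r\ge2$, $D$, and $\gamma_1$ such that, for all $d\ge r$ and $Q\ge d^{\gamma_1}$, the following objects exist:*

- *sets $e_1,\dots,e_k\subseteq[Q]\times\mathbb Z_m$ with $k\ge Q$, each consisting of $r$ pairs with distinct first entries;*
- *a graph $\Gamma$ on $[Q]$ of maximum degree at most $\Delta=d^{\gamma_1}$;*
- *distributions of vectors $\xi\in\mathbb Z_m^I$, one for each $I\subseteq[Q]$ with $|I|\le d$, consistent under taking marginals.*

*They satisfy:*

*(a) Each $v\in[Q]$ is a first entry in at most $D$ of the sets $e_j$.*

*(b) Every set of $Q$ pairs meets at least $(1-\eta)k$ of the sets $e_j$.*

*(c) For each $j$, with probability at least $1-\eta/m$, the value $\xi_v+t$ is the same for all $(v,t)\in e_j$.*

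*(d) If $v\in I$ has no $\Gamma$-neighbor in $I$, then $\xi_v$ is uniform and independent of $\xi_{I\setminus\{v\}}$.*

We use the parameters
$$M=K^3,\qquad d=2M,\qquad q=M^{\gamma_2},$$
where the integer constant $\gamma_2$ is fixed in Proposition 6. Let $W\ge 2m/\eta$ be an even constant. The capacity $Q$ is a multiple of $q$ that is specified below.

### 4.2. Layout and Placements

*Clusters.* The clusters are the pairs $(i,t)\in[Q]\times\mathbb Z_m$. We call $i$ the *position* of the cluster. Divide $[Q]$ into *blocks* of size $q$.

The placements are indexed by $\omega=(\pi,s)$. Here $\pi$ is a permutation of $[Q]$ that maps every block to itself, and $s\in\mathbb Z_m^Q$. A random $\omega$ is always uniform. Under $\omega$, cluster $(i,t)$ takes the role of the pair $(\pi(i),t+s_i)$. The $r$ clusters that take the roles in $e_j$ form the *active bundle* $B_j(\omega)$. Let $\mathcal B_j$ be the set of possible values of $B_j(\omega)$, so $|\mathcal B_j|\le(mq)^r$.

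*Customers.* A *separator* of position $i$ is a sequence of $m$ customers, one from each cluster $(i,t)$. We create the customers as an ordered list. It begins with one separator of each position. Then, for $j=1,\dots,k$ and each $B\in\mathcal B_j$, it continues with a *group* consisting of

- a separator of position 1,
- $W^2-1$ *rounds*, each with one customer from every cluster in $B$, and
- another separator of position 1.

The layout does not depend on $\omega$. Since $k\le DQ$, it has at most $\gamma_3q^rQ$ customers for a constant $\gamma_3$. Let $Q$ be the largest multiple of $q$ with $\gamma_3q^rQ\le n$. For large $\gamma$,
$$Q\ge n/K^{\gamma/2}\ge K^{\gamma/2}\ge d^{\gamma_1}. \tag{4}$$

*Placements.* Patch $j$ is the set $\{(j-1)W,\dots,jW-1\}\times\{0,\dots,W-1\}$. As $W$ is even, the patch has a closed tour $p_{j,0},\dots,p_{j,W^2-1}$ of unit steps with $p_{j,0}=((j-1)W,0)$.

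The depot and the initial separators lie at the origin. In the group of the active bundle $B_j(\omega)$, round $l$ lies at $p_{j,l}$. All other customers of the groups with index $j$ lie at $p_{j,0}$. Exactly $g=kW^2$ points are occupied.

### 4.3. Canonical Solutions

Let $X=\mathbb Z_m^Q$. For $a\in X$, assign cluster $(i,t)$ to vehicle $a_i+t\in\mathbb Z_m$, and let every vehicle visit its customers in list order. Each vehicle gets one cluster of every position, so this solution is feasible. Let $z(a)$ be its solution point, with routing part $x(a)$. Let $\lambda_B(a)$ be the number of vehicles that serve a cluster of $B$.

**Proposition 4.** *Every $x$- and $y$-coordinate of $z(a)$ depends on at most $r+1$ coordinates of $a$. Under placement $\omega$,*
$$c^\top x(a)=2m(k-1)W+W^2\sum_{j=1}^k\lambda_{B_j(\omega)}(a). \tag{5}$$
*Moreover, Theorem 1(i) holds.*

*Proof.* A $y$-variable depends on two coordinates. Every vehicle serves one customer of every separator. Hence the depot edges do not depend on $a$, and another edge can be used only if no complete separator lies between its ends. Its use is then determined by the vehicles of the customers from one end to the other. These customers have at most $r+1$ positions.

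Each vehicle passes through $p_{1,0},\dots,p_{k,0}$ and returns, at cost $2(k-1)W$. It also makes the tour of patch $j$ exactly if it serves a cluster of $B_j(\omega)$. This proves (5), and with it $\mathrm{OPT}\le(m+\eta)g$.

There are $mQ$ clusters. Thus every route with positive weight in the set-partitioning relaxation serves exactly $Q$ of them. By (b), such a route visits at least $(1-\eta)k(W^2-1)\ge(1-2\eta)g$ distinct grid points, and its length is at least this number. Therefore $\mathrm{SP}\ge(1-2\eta)mg$. □

## 5. Fractional Solutions

We now prove Theorem 1(ii). First we strengthen the given formulation. For every bundle $B$, append a coordinate $\lambda_B$ with value $\lambda_B(a)$ at $z(a)$, and impose $0\le\lambda_B\le m$. Then intersect with the affine hull of the points $z(a)$, $a\in X$. The bound of a tree cannot decrease under these changes. We again write $P$ for the result, which has $2^{O(K)}$ inequalities.

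Identity (5) holds on the whole affine hull. Hence all $z\in P$ satisfy
$$c^\top x\le g\,(\eta+\Phi_\omega(z)),\qquad\text{where}\quad \Phi_\omega(z)=\frac1k\sum_{j=1}^k\lambda_{B_j(\omega)}. \tag{6}$$

For $\emptyset\ne Y\subseteq X$, let $P_Y$ be the intersection of $P$ with all sides of branching disjunctions that hold at every $z(a)$, $a\in Y$. It is described by $2^{O(K)}$ inequalities. For Type B, only the tightest two bounds on each variable are needed. Define
$$v_Y(\omega)=\inf\{\Phi_\omega(z):z\in\mathcal D^K(P_Y)\}\in[0,m].$$

We show that every tree has a leaf whose relaxation contains $\mathcal D^K(P_Y)$ for one of a few large sets $Y$. We then show that $v_Y(\omega)$ is close to one for all these sets at once.

### 5.1. Branching

The next argument counts moves into the smaller subtree, as in Pudlák and Impagliazzo (2000). A *subcube* of $X$ is obtained by fixing some coordinates.

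**Proposition 5.** *For each type and each integer $\kappa\ge1$, there is a family $\mathcal Y$ of $2^{O(K\kappa)}$ subsets of $X$, each of density at least $2^{-O(K\kappa)}$, with the following property. Every tree with at most $2^\kappa$ leaves has a leaf whose relaxation contains $\mathcal D^K(P_Y)$ for some $Y\in\mathcal Y$. For Type B, all these sets are subcubes.*

*Proof.* At every inner node, call one child with at most half of the node's leaves *light*. We descend from the root, starting with $Y=X$. We maintain that all $z(a)$, $a\in Y$, satisfy the sides chosen so far. The descent visits at most $\kappa$ light children.

For Type A, there are at most $N=2^{K+1}$ sides. To *clean* a set $Y$ of initial size $y_0$, repeat the following step as long as possible. Take the first side that is satisfied by at least one, but by fewer than $y_0/(2N)$, of the remaining elements, and delete those elements. Each side is taken at most once, so more than half of $Y$ remains.

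We clean at the start and after every light move. At a node, if some element satisfies the side of the light child, we move there and keep only such elements. Otherwise all elements satisfy the other side, and we move to the other child. The final set has density at least $\frac12(2N)^{-\kappa}$. It is determined by the sequence of sides used in light moves, so there are at most $(N+1)^\kappa$ possibilities.

For Type B, suppose that some $a\in Y$ satisfies the side of the light child. The branching variable depends on at most $r+1$ coordinates. We fix them to their values in $a$ and move to the light child. If there is no such $a$, we move to the other child. The final subcube has at most $(r+1)\kappa$ fixed coordinates, and the claim follows from $mQ\le2^K$. □

### 5.2. Signed Averages

Let $\zeta$ be a primitive $m$-th root of unity. Write functions on $X$ as $b=\sum_{\alpha\in X}\hat b(\alpha)\chi_\alpha$ with $\chi_\alpha(a)=\zeta^{\alpha\cdot a}$. Let $|\alpha|$ be the size of the support of $\alpha$. The *degree* of $b$ is the largest $|\alpha|$ with $\hat b(\alpha)\neq0$. Norms refer to the uniform measure. We use two standard inequalities.

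- *Hypercontractivity* (O'Donnell 2014, Theorem 10.21). If $b$ is real and has degree at most $t$, then for $p\ge2$,
$$\|b\|_p\le(mp)^{t/2}\|b\|_2. \tag{7}$$
- *Bounded differences* (McDiarmid 1989). Suppose that a function of $N$ independent variables changes by at most $c$ when one variable changes. Then it deviates from its mean by at least $t$, in a given direction, with probability at most $\exp(-2t^2/(Nc^2))$.

For a placement $\omega$, the rule $a_i=\xi_{\pi(i)}+s_i$ defines consistent *local distributions* on all sets of at most $d$ coordinates. For $|\alpha|\le d$, the local expectation of $\chi_\alpha$ has the form $\mu_\pi(\alpha)\chi_\alpha(s)$ with $|\mu_\pi(\alpha)|\le1$. Define
$$\Lambda_\omega(b)=\sum_{|\alpha|\le d}\hat b(\alpha)\,\mu_\pi(\alpha)\,\chi_\alpha(s).$$
This linear functional is real on real functions. It equals the local expectation whenever $b$ depends on at most $d$ coordinates, and in particular $\Lambda_\omega(1)=1$. For fixed $b$ and $\pi$, Parseval's identity gives
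$$\mathbb E_s|\Lambda_\omega(b)|\le\|b\|_2. \tag{8}$$

The functional is a signed average over $X$. The key fact is that a function chosen without knowing $\omega$ almost never detects its negative weights.

**Proposition 6.** *If the constant $\gamma_2$ is large enough, every $b:X\to[2^{-M},1]$ satisfies $\Pr_\omega[\Lambda_\omega(b)\le0]\le2^{-M}$.*

The proof uses the density-restoring restrictions of Göös et al. (2016). As in Brown-Cohen and Raghavendra (2020), they are applied to the instances and combined with hypercontractivity. Here the required decay comes from the random permutation and property (d).

### 5.3. Cutting Planes

Fix a non-empty set $Y\subseteq X$, which for Type B is a subcube. Let $\varphi(a)$ be a point of $Y$ nearest to $a$ in Hamming distance. For a subcube, $\varphi$ overwrites the fixed coordinates.

Obtain $\tilde a$ from $a$ by treating the coordinates independently. Each is *redrawn* uniformly with probability $\eta'=\eta/(mr)$, and is *kept* otherwise. Put
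$$u(a)=\mathbb E\,[\,z(\varphi(\tilde a))\mid a\,].$$
Functionals are applied to $u$ coordinate by coordinate.

**Proposition 7.** *There is a family $\mathcal F$ of $2^{O(K^2)}$ non-negative, non-zero functions on $X$ with the following property. If a linear functional $\Lambda$ satisfies $\Lambda(1)=1$ and is strictly positive on $\mathcal F$, then $\Lambda(u)\in\mathcal D^K(P_Y)$.*

The family $\mathcal F$ does not depend on $\omega$, and we may assume $1\in\mathcal F$. For Type B, the redrawing allows every split to be imitated by conditioning on a constant number of coordinates. Singh and Talwar (2010) give a related transfer of Sherali–Adams gaps to Chvátal–Gomory cuts for particular formulations.

**Proposition 8.** *There is a constant $\theta>0$ such that $\Pr_\omega[v_Y(\omega)\le1+4\eta]\ge1/2$ whenever $Y$ has density at least $e^{-\theta Q}$.*

*Proof.* Choose a maximizer of each $b\in\mathcal F$, and let $\nu$ be the average over these $|\mathcal F|$ points. With $\tau=\eta/m$, put
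$$\Lambda=(1-\tau)\Lambda_\omega+\tau\nu .$$

*Feasibility.* For $b\in\mathcal F$, apply Proposition 6 to $2^{-M}+(1-2^{-M})\,b/\max b$. With probability at least $1-|\mathcal F|2^{-M}\ge3/4$, all $b\in\mathcal F$ satisfy $\Lambda_\omega(b)\ge-2^{1-M}\max b$. In that case
$$\Lambda(b)\ge(\tau/|\mathcal F|-2^{1-M})\max b>0,$$
because $M=K^3$. Proposition 7 then gives $\Lambda(u)\in\mathcal D^K(P_Y)$.

*Cost.* Write the $\lambda_B$-coordinate of $u$ as $\tilde\lambda_B+\delta_B$, where $\tilde\lambda_B(a)=\mathbb E[\lambda_B(\tilde a)\mid a]$. The function $\tilde\lambda_B$ depends on $r$ coordinates and is at most $\lambda_B+mr\eta'=\lambda_B+\eta$. By (c),
$$\Lambda_\omega(\tilde\lambda_{B_j(\omega)})\le1+2\eta.$$

For uniform $a$, let $p_i=\Pr[\varphi(a)_i\ne a_i]$. Then $\sum_ip_i$ is the expected distance to $Y$. This distance vanishes on $Y$, so the bounded-differences inequality gives $e^{-\theta Q}\le\exp(-2(\sum_ip_i)^2/Q)$. Hence $\sum_ip_i\le\sqrt\theta\,Q$.

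Since $\tilde a$ is also uniform, $\|\delta_B\|_2^2$ is at most $m^2$ times the sum of $p_i$ over the positions of $B$. For fixed $\pi$, the bundle $B_j(\omega)$ takes $m^r$ values, all with the same positions. We apply (8) to each value and average over $j$. By (a), $k\ge Q$, and the concavity of the square root,
$$\mathbb E_\omega\Big[\frac1k\sum_j|\Lambda_\omega(\delta_{B_j(\omega)})|\Big]\le m^{r+1}\big(D\sqrt\theta\big)^{1/2}.$$
Choose $\theta$ so that the right-hand side is at most $\eta/4$. With probability at least $3/4$, the average in brackets is then at most $\eta$. In that case $\Phi_\omega(\Lambda(u))\le1+3\eta+\tau m=1+4\eta$.

The two events hold together with probability at least $1/2$. □

### 5.4. Proof of Theorem 1

Part (i) is in Proposition 4. For part (ii), put $\kappa=\lceil n/K^\gamma\rceil$ and take the families $\mathcal Y$ of Proposition 5 for both types. By (4), a large $\gamma$ ensures
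$$K\kappa\le \frac{Q}{qK}.$$
As $K$ is large, every $Y\in\mathcal Y$ has density at least $e^{-\theta Q}$.

The placement $\omega$ consists of independent choices on $Q/q$ blocks. Changing one block changes at most $qD$ active bundles. The set $\mathcal D^K(P_Y)$ does not depend on $\omega$, and $0\le\lambda_B\le m$ holds on it. Hence $v_Y$ changes by at most $mqD/Q$.

A deviation of $v_Y$ from its mean by $\eta$, in a given direction, therefore has probability at most $e^{-c_0Q/q}<1/2$, where $c_0=2\eta^2/(mD)^2$. Proposition 8 now gives $\mathbb E\,v_Y\le1+5\eta$, and so
$$\Pr[v_Y>1+6\eta]\le e^{-c_0Q/q}.$$

There are only $2^{O(Q/(qK))}$ sets $Y$. Thus at least half of the placements satisfy $v_Y\le1+6\eta$ for all of them. For these placements, Proposition 5 and (6) show that every tree with at most $2^\kappa$ leaves has a bound of at most $(1+7\eta)g=(1+\varepsilon)g$. □

## 6. Conclusions

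For a fixed fleet size $m$, the worst-case gap between branch-and-cut and set partitioning cannot be removed by redesigning the model. It remains almost $m$ for every small cost-independent formulation and every tree of Type A or B below nearly exponential size. For metric costs, the two-index model already comes within $3/2$ of this limit at the root.

The theorem compares bounds and not running times, since computing SP requires solving a hard pricing problem. Our clusters are also heavily interleaved, so the result is consistent with the good performance of branch-and-cut on geographically clustered instances. We leave open the cases of growing fleets, cuts of unbounded rank, branching on arbitrary splits, and arbitrary split cuts on auxiliary integer variables.

## Appendix

**Proof of Proposition 1:**

We construct $2^{O(\log^2n)}$ non-negative functions of a feasible solution such that the slack of each inequality (1)–(3) is a non-negative combination of them. This suffices. We add the functions as non-negative variables to the polynomial part of the two-index model, and impose all equations satisfied by the solution points. The construction follows the link between protocols and formulations (Faenza et al. 2015).

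*Representatives.* Let $U\subseteq H$ be non-empty and $j=\lceil|U|/Q\rceil\le m$. We find clusters $h_1,\dots,h_j\in U$ on distinct routes as follows. Suppose that $i<j$ have been found, and let $Z$ be the set of clusters on their routes. Then $|Z|\le iQ<|U|$. Bisect the ordered set $H$ repeatedly, always keeping the first half $I$ with $|U\cap I|>|Z\cap I|$. This ends at a cluster of $U\setminus Z$.

The *record* of the procedure lists the intervals, the numbers $|Z\cap I|$ for both halves, and the clusters found. It has $O(\log^2n)$ bits. Whether a solution agrees with the numbers in a record does not depend on $U$. For fixed $U$, each solution agrees with exactly one of the records that can arise for $U$.

It remains to decompose each slack on the solutions that agree with one record. Below we do so with terms from a list of polynomial length. The required functions are the positive parts of these terms, multiplied by the indicators of the records.

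*Inequality (1).* Take $U=H(S)$, and choose customers $i_l\in S\cap V_{h_l}$. Direct both parts of the route of each $i_l$ from $i_l$ to the depot. Let $f_{vv'}$ count the uses of arc $(v,v')$ on these $j$ routes. The net flow out of $S$ is $2j$, so
$$x(\delta(S))-2j=\sum_{v\in S,\,v'\notin S}(x_{vv'}-f_{vv'}+f_{v'v}).$$
Each term is non-negative and is specified by $v,v',i_1,\dots,i_j$.

*Inequality (2).* Take $U=H(T)$ and root $T$ at $h_1$. Let $o_l(h)$ indicate that $h$ lies on the route of $h_l$. For a tree edge with child $h$ and parent $h'$, let $L_{hh'}$ contain the indices $l\ge2$ for which the edge lies on the path from $h_l$ to $h_1$. Telescoping along these paths gives
$$\sum_{T}(1-y_{hh'})-(j-1)=\sum_{T}\Big[1-y_{hh'}-\sum_{l\in L_{hh'}}\big(o_l(h)-o_l(h')\big)\Big]. \tag{9}$$
The left-hand side is the slack of (2). A bracket vanishes if $y_{hh'}=1$, and is non-negative otherwise because $\sum_lo_l(h)\le1$. It is specified by $h$, $h'$, the representatives, and a subset of $\{1,\dots,m\}$.

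*Inequality (3).* Here the record lists the first and last customer of every route. Let $j$ be the number of routes with such a customer in a cluster of $T$, and take one such cluster per route as a representative. If there is no such route, put $j=1$ and take any cluster of $T$. The slack of (3) is twice (9) plus $2j-\sum_{h\in H(T)}\sum_{i\in V_h}x_{0i}$. The last expression is a non-negative constant on the record. □

**Proof of Proposition 3:**

*The sets.* Choose $r\ge2$ with $(1-1/m)^r\le\eta/4$ and an integer $c\ge16m/\eta^2$. An integer $L\ge2$ with $L=O(\log d)$ is specified below. Draw $cQ$ independent tuples, each of $r$ independent uniform pairs from $[Q]\times\mathbb Z_m$. A *shift* of a tuple adds the same element of $\mathbb Z_m$ to all its second entries.

Fix a set of $Q$ pairs. The fraction of the $m$ shifts of a tuple that miss this set has mean at most $\eta/4$. By the bounded-differences inequality, its average over all tuples exceeds $\eta/2$ with probability at most $e^{-\eta^2cQ/8}\le e^{-2mQ}$. There are at most $2^{mQ}$ sets. So with probability at least $3/4$, the average is at most $\eta/2$ for all of them.

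Consider the bipartite multigraph that joins each tuple to its $r$ first entries. Its expected number of cycles of length $2j$ is at most $(cr^2)^j$, including the case $j=1$. Delete a tuple from every cycle of length at most $2L$. Also delete every tuple adjacent to a vertex of degree above $D_0=16r(1+cr)$.

A given entry of a tuple has expected degree at most $1+cr$. The expected number of deletions is therefore at most $2(cr^2)^L+cQ/16$. This is at most $cQ/8$ if $\gamma_1$ is large. With probability at least $3/4$, at least half of the tuples remain.

Fix an outcome with both properties, and let $G_0$ be the remaining bipartite graph. Let $e_1,\dots,e_k$ be all shifts of the remaining tuples. Then $k\ge mcQ/2\ge Q$. Property (b) holds, and so does (a) with $D=mD_0$. Join two elements of $[Q]$ in $\Gamma$ if their distance in $G_0$ is at most $L$. The degrees of $\Gamma$ are at most $(rD_0)^L\le d^{\gamma_1}$.

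Let $G_1$ be the incidence graph between all pairs and the sets $e_j$. It is an $m$-fold covering graph of $G_0$. Hence its girth exceeds $2L$, and distinct pairs with the same first entry are at distance more than $2L$.

*A covariance matrix.* Let $\rho\in(0,1)$ be a constant. For $|I|\le d$, put $U=I\times\mathbb Z_m$. Let $\Sigma_0$ be the matrix on $U$ with entry $\rho^j$ for two pairs at distance $j\le L$ in $G_1$, and entry $0$ otherwise. We claim that
$$\Sigma=\rho\Sigma_0+(1-\rho)\,\mathrm{Id}$$
is positive semidefinite for a suitable $L$.

Let $G_2$ consist of $U$ and all paths of length at most $L$ between members of $U$. It has at most $N=(md)^2L$ vertices. Choose $L=O(\log d)$ with $2N^2\rho^L\le1-\rho$. Let the matrix $A_j$ count the non-backtracking walks of length $j$ in $G_2$. By the girth bound, a non-backtracking walk of length at most $L$ is determined by its ends. So $\sum_{j\le L}\rho^jA_j$ restricts to $\Sigma_0$ on $U$.

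For the same reason, at most $N^{i+1}$ such walks from a given vertex have a length in $(iL,(i+1)L]$. The row sums of the symmetric matrix $\sum_{j>L}\rho^jA_j$, and hence its spectral norm, are thus at most
$$\sum_{i\ge1}N^{i+1}\rho^{iL}\le2N^2\rho^L\le1-\rho.$$

In particular, $R(t)=\sum_jt^jA_j$ is continuous on $[0,\rho]$. Let $F$ be the degree matrix of $G_2$. We have $A_2=A_1^2-F$ and $A_{j+1}=A_jA_1-A_{j-1}(F-\mathrm{Id})$ for $j\ge2$. This yields the classical identity (see Stark and Terras 1996)
$$R(t)\big(\mathrm{Id}-tA_1+t^2(F-\mathrm{Id})\big)=(1-t^2)\,\mathrm{Id}.$$
So the symmetric matrix $R(t)$ is never singular. Since $R(0)=\mathrm{Id}$, the matrix $R(\rho)$ is positive definite. All eigenvalues of $\Sigma_0$ are therefore at least $-(1-\rho)$, which proves the claim.

*The distributions.* Let $(Z_{v,t})$ be a centered Gaussian vector on $U$ with covariance $\Sigma$. For fixed $v$, its $m$ entries are independent standard Gaussians. Put $\xi_v=-\arg\max_tZ_{v,t}$. The entries of $\Sigma$ do not depend on $I$, so the distributions are consistent. If $v$ has no $\Gamma$-neighbor in $I$, its entries are uncorrelated with all others. This gives (d).

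For $(v,t)\in e_j$, we have $\xi_v+t=-\arg\max_{t'}Z_{v,t+t'}$. Among the $r$ vectors $(Z_{v,t+t'})_{t'}$, entries with different $t'$ are uncorrelated, because their distance is at least $2L-1>L$. Distinct entries with the same $t'$ have correlation $\rho^3$. This joint law depends only on $r$, $m$, and $\rho$. As $\rho\to1$, the $r$ maximizers coincide with probability tending to one. Fixing $\rho$ close to one gives (c). □

**Proof of Proposition 6:**

Let $A=\{\omega:\Lambda_\omega(b)\le0\}$, and suppose $\Pr(A)>2^{-M}$.

*Step 1: Restriction.* A *cell* is a non-empty event that prescribes $(\pi(i),s_i)$ for all $i$ in some set $J$. Choose a cell $\mathcal C$ that maximizes $2^{-|J|}\Pr(A\mid\mathcal C)$. Comparison with $J=\emptyset$ gives
$$|J|<M\qquad\text{and}\qquad\Pr(A\mid\mathcal C)>2^{-M}.$$
Let $I$ be disjoint from $J$, and let the event $\mathcal E$ depend only on the values of $\omega$ on $I$. Applying maximality to the subcells of $\mathcal C$ on $I\cup J$ gives
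$$\Pr(\mathcal E\mid A\cap\mathcal C)\le2^{|I|}\Pr(\mathcal E\mid\mathcal C). \tag{10}$$

*Step 2: Linked sets.* Call $I\subseteq[Q]\setminus J$ *linked* if every $\pi(i)$, $i\in I$, has a $\Gamma$-neighbor in $\pi(I\cup J)$. Let $|I|=t$ with $1\le t\le d$.

If $I$ is linked, properly two-color a maximal spanning forest of the graph induced on $\pi(I\cup J)$. One color class yields a set $I'\subseteq I$ with $|I'|\ge t/2$ whose images all have neighbors in $\pi((I\cup J)\setminus I')$.

Fix $I'$, condition on $\mathcal C$, and reveal the images of $I'$ last. Assume $q\ge4d\Delta$. Each of these images is uniform among at least $q-2d\ge q/2$ values, and it must fall into a set of at most $2d\Delta$ values. We sum over the at most $2^t$ choices of $I'$ and use (10):
$$\Pr(I\text{ linked}\mid A\cap\mathcal C)\le\vartheta^t,\qquad\text{where}\quad\vartheta=8\sqrt{d\Delta/q}. \tag{11}$$

*Step 3: Expansion.* Write $b=\sum_{c\in\mathbb Z_m^J}1_c\,b_c$. Here $1_c$ indicates $a_J=c$, and $b_c$ is a function of the other coordinates. From now on, $\alpha$ is supported outside $J$.

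On $\mathcal C$, the numbers $p_c=\Lambda_\omega(1_c)$ are fixed and form a probability distribution. Moreover,
$$\Lambda_\omega(1_c\chi_\alpha)=N_\pi(c,\alpha)\,\chi_\alpha(s)$$
with coefficients that depend on $\omega$ only through $\pi$. They have three properties:

- $|N_\pi(c,\alpha)|\le1$, because the Fourier coefficients of $1_c$ have total absolute value one.
- $|N_\pi(c,\alpha)|\le p_c$ if $|\alpha|\le M$, because $1_c\chi_\alpha$ then depends on at most $d$ coordinates.
- $N_\pi(c,\alpha)=0$ unless $|\alpha|\le d$ and the support of $\alpha$ is linked. This follows from (d).

Hence, on $\mathcal C$,
$$\Lambda_\omega(b)=\beta+\sum_{t=1}^dR_{\pi,t}(s),\qquad\text{where}\quad\beta=\sum_cp_c\,\mathbb E b_c\ge2^{-M},$$
and the real function $R_{\pi,t}$ collects the terms with $|\alpha|=t$.

Put $w_\alpha=\sum_cp_c|\hat b_c(\alpha)|$ if $|\alpha|\le M$, and $w_\alpha=\sum_c|\hat b_c(\alpha)|$ otherwise. Then $\|R_{\pi,t}\|_2^2$ is at most the sum of $w_\alpha^2$ over those $\alpha$ with $|\alpha|=t$ whose support is linked.

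*Step 4: Fourier weights.* Let $p=M+1$, and let $f$ be the part of $b_c$ with $|\alpha|=t$. Hölder's inequality, (7), and $2^{-M}\le b_c\le1$ give
$$\|f\|_2^2=\mathbb E[b_cf]\le(\mathbb Eb_c)^{1-1/p}\|f\|_p\le2\,\mathbb Eb_c\,(mp)^{t/2}\|f\|_2 .$$
By the triangle inequality, $(\sum_{|\alpha|=t}w_\alpha^2)^{1/2}$ is at most $2\beta(mp)^{t/2}$ for $t\le M$. For $t>M$, it is at most $2m^M(mp)^{t/2}\le2\beta(2m)^M(mp)^{t/2}$. In both cases,
$$\Big(\sum_{|\alpha|=t}w_\alpha^2\Big)^{1/2}\le\beta\,(4m)^t(mp)^{t/2}. \tag{12}$$

*Step 5: Contradiction.* Let $\Psi(\pi)=\sum_t(mp)^{t/2}\|R_{\pi,t}\|_2$. By (11), (12), and Jensen's inequality,
$$\mathbb E[\Psi\mid A\cap\mathcal C]\le\beta\sum_{t\ge1}\big(4m^2p\sqrt\vartheta\big)^t.$$
Choose $\gamma_2$ so large that $q\ge4d\Delta$ and $4m^2p\sqrt\vartheta\le1/5$. The right-hand side is then at most $\beta/4$. So $\Psi\le\beta/2$ holds on at least half of $A\cap\mathcal C$.

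Given $\mathcal C$ and any $\pi$ with $\Psi(\pi)\le\beta/2$, the shifts outside $J$ are uniform. By (7), $\Lambda_\omega(b)-\beta$ has $p$-norm at most $\beta/2$ as a function of these shifts. Markov's inequality bounds the conditional probability of $A$ by $2^{-p}$. Therefore $\Pr(A\mid\mathcal C)\le2\cdot2^{-p}=2^{-M}$, which contradicts Step 1. □

**Proof of Proposition 7:**

*Type A.* Suppose that $R$ is the projection of a polyhedron with $N$ inequalities. By Balas (1998), the closed convex hull of $(R\cap\sigma)\cup(R\cap\sigma')$ is the projection of a polyhedron with at most $2N+4$ inequalities. So $\mathcal D(R)$ needs at most $2^K(2N+4)$. By induction, $\mathcal D^K(P_Y)$ is the projection of a polyhedron $\bar P$ with $2^{O(K^2)}$ inequalities.

The set $\mathcal D^K(P_Y)$ contains $z(a)$ for $a\in Y$, and hence $u(a)$ for all $a\in X$. Lift each $u(a)$ to a point $\bar u(a)\in\bar P$. Let $\mathcal F$ consist of those slacks of the inequalities of $\bar P$ at $\bar u(a)$ that are not identically zero in $a$. Then $\Lambda(\bar u)$ satisfies all inequalities of $\bar P$. It also satisfies all equations, since $\Lambda(1)=1$. Its projection is $\Lambda(u)$.

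*Type B.* Let $A$ be a large constant and $\gamma_4=A(r+1)^2$. A *state* $\sigma$ is an event that prescribes, for each of $|\sigma|$ coordinates, whether it is kept or redrawn and which value $\tilde a$ has there. Put
$$f_\sigma(a)=\Pr(\sigma\mid a),\qquad u_\sigma(a)=\mathbb E[1_\sigma\,z(\varphi(\tilde a))\mid a].$$

For every state with $|\sigma|\le\gamma_4K$, let $\mathcal F$ contain $f_\sigma$. For every inequality $\ell^\top z\ge\ell_0$ of $P_Y$, let it also contain $\ell^\top u_\sigma-\ell_0f_\sigma$, unless this function is zero. These are $2^{O(K^2)}$ non-negative, non-zero functions.

If $\Lambda$ is positive on $\mathcal F$, then all points $z_\sigma=\Lambda(u_\sigma)/\Lambda(f_\sigma)$ lie in $P_Y$. Let $Z_j$ be the convex hull of those with $|\sigma|\le j$. Both $f_\sigma$ and $u_\sigma$ are additive over the extensions $\sigma'$ of $\sigma$ to a given set of further coordinates. So $z_\sigma$ is the average of these $z_{\sigma'}$ with probabilities $\Lambda(f_{\sigma'})/\Lambda(f_\sigma)$.

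We show $Z_j\subseteq\mathcal D(Z_{j+\gamma_4})$ for $j\le\gamma_4(K-1)$. The proposition follows, because
$$\Lambda(u)=z_\emptyset\in\mathcal D^K(Z_{\gamma_4K})\subseteq\mathcal D^K(P_Y).$$

Fix a split with linear form $G$ and sides $G\le\beta$ and $G\ge\beta+1$. By Proposition 4, the function $a\mapsto G(z(\varphi(a)))$ is integer-valued and has degree at most $r+1$. Let $G_\sigma$ be this function with the values prescribed by $\sigma$ substituted. We prove the following claim by induction on $t\le r+1$.

> If $G_\sigma$ has degree at most $t$ and $j=|\sigma|+tA(r+1)\le\gamma_4K$, then $z_\sigma$ is a convex combination of points of $Z_j$ that each satisfy a side.

For $t=0$, the value $G(z_\sigma)$ is an integer and the claim holds. Now let the degree be exactly $t\ge1$. Take a maximal family of pairwise disjoint supports of size $t$ of non-zero Fourier coefficients of $G_\sigma$.

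*Case 1: The family has fewer than $A$ members.* Extend $\sigma$ to their union. By maximality, the union meets every support of size $t$. So the degree drops for every extension, and induction applies. This degree reduction is due to Nisan and Smolensky (see Buhrman and de Wolf 2002).

*Case 2: The family has members $I_1,\dots,I_A$.* Let $\sigma'$ be the random extension of $\sigma$ to their union. The function $f_{\sigma'}$ equals $f_\sigma$ times a factor for each new coordinate. This factor is $\eta'/m$ for a redrawn coordinate, and $1-\eta'$ times the indicator of the prescribed value for a kept one.

Thus, under the distribution of $\sigma'$, the new coordinates are redrawn independently with probability $\eta'$. Condition on the set of redrawn coordinates and on the values of the kept ones. The redrawn values are then uniform and independent. As a function $\psi$ of these values, $G(z_{\sigma'})$ is a signed average, of total weight one, of restrictions of $G_\sigma$.

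Hence $\psi$ has degree at most $t$. If $I_l$ is entirely redrawn, every such restriction has the same Fourier component with support $I_l$ as $G_\sigma$, because $t$ is the top degree. So $\psi$ has this component too. The component is non-zero. It is an alternating sum of averages of an integer-valued function on $\mathbb Z_m^{I_l}$, so its values lie in $m^{-t}\mathbb Z$. Its squared norm is therefore at least $m^{-3t}$.

Let $N$ be the number of entirely redrawn sets $I_l$. By orthogonality, $\psi$ has variance at least $Nm^{-3t}$. Hölder's inequality and (7) give $\|f\|_1\ge\|f\|_2^3/\|f\|_4^2\ge(4m)^{-t}\|f\|_2$ for non-zero $f$ of degree at most $t$. Consequently,
$$\mathbb E|\psi-G(z_\sigma)|\ge\tfrac12\,\mathbb E|\psi-\mathbb E\psi|\ge\tfrac12(4m)^{-t}m^{-3t/2}\sqrt N .$$

The number $N$ is binomial with parameters $A$ and $(\eta')^t$. For a sufficiently large constant $A$, we obtain $\mathbb E|G(z_{\sigma'})-G(z_\sigma)|\ge2$. The difference has mean zero, so its positive and negative parts each have mean at least one.

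Average $z_{\sigma'}$ separately over the extensions with $G(z_{\sigma'})>G(z_\sigma)$ and over the others. This writes $z_\sigma$ as a convex combination of two points of $Z_j$, with $G$-values at least $G(z_\sigma)+1$ and at most $G(z_\sigma)-1$. If $\beta<G(z_\sigma)<\beta+1$, both points satisfy a side. Otherwise $z_\sigma$ itself does. This proves the claim, and its case $t=r+1$ is the required inclusion. □
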